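# Pursuit-Evasion among Convex Obstacles in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the turn-based pursuit-evasion game with unit steps, full information, and capture by colocation. Three pursuers are known to win in every compact planar domain with piecewise analytic boundary, however many obstacles it has. We consider a convex body in $\mathbb E^n$, $n\ge2$, whose interior contains $k\ge 1$ convex obstacles with disjoint closures. First, we prove that $k+n-1$ pursuers capture the evader, with no smoothness assumption. This is sharp for $k=1$, since a single ball can force $n$ pursuers. Second, we prove that for $n\geq 3$ there is no bound independent of $k$: some of these domains need a number of pursuers that is a small positive power of $k$, even to get close to the evader. In the plane, convex obstacles can force three pursuers. The upper bound rests on a theorem about singular spaces: $m+1$ pursuers win this game in every compact $m$-dimensional Alexandrov space with curvature bounded below.

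## 1. Introduction

The pursuit-evasion game on a compact geodesic space begins when a team of pursuers choose their starting points, after which an evader $e$ chooses his. The two sides then alternate, pursuers first. In a move, each player of that side may go to any point at distance at most $1$. All positions are known to everyone. The pursuers *capture* the evader if one of them occupies his location after finitely many turns. In a Euclidean domain, the distance $d$ is the length of a shortest path inside the domain.

Beveridge and Cai [7] proved that one pursuer wins in a compact CAT(0) space, and that three pursuers win in a compact planar domain with piecewise analytic boundary. They ask how the holes of an environment determine the number of pursuers, and they cite high-dimensional configuration spaces as a motivation. Their treatment of obstacles, however, depends on the plane. It confines the evader with guarded shortest paths, and a path separates nothing in $\mathbb E^3$.

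We treat obstacles in every dimension. A *domain with $k$ convex obstacles* is a set
$$\mathcal D=\Omega\setminus(\operatorname{int}K_1\cup\dots\cup\operatorname{int}K_k),$$
where $\Omega\subset\mathbb E^n$ is a convex body and $K_1,\dots,K_k$ are pairwise disjoint convex bodies in its interior. Convex bodies are compact and have nonempty interior.

**Theorem 1.1.** *Let $\mathcal D\subset\mathbb E^n$ be a domain with $k$ convex obstacles, where $n\ge2$ and $k\ge1$.*

*(a) A team of $k+n-1$ pursuers can capture the evader.*

*(b) For every $\varepsilon>0$, a team of $k+1$ pursuers can bring one of its members within distance $\varepsilon$ of him.*

*(c) If one of the obstacles is a ball of radius at least $1$, then $n-1$ pursuers cannot capture him.*

So for fixed $k$, the worst case needs $n+O(1)$ pursuers, and for $k=1$ it needs exactly $n$. The planar theorem might suggest that the term $k$ can be dropped, especially since these domains are simply connected when $n\ge3$. Our second result shows that some dependence on $k$ is necessary.

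**Theorem 1.2.** *(a) For each $n\ge3$ there is a constant $c_n>0$ with the following property. For every $k\geq1$, there is a domain in $\mathbb E^n$ with at most $k$ convex obstacles in which the evader can keep a fixed positive distance from any team of fewer than $c_nk^{1/(15n+30)}$ pursuers.*

*(b) There is a planar domain with convex obstacles and piecewise analytic boundary in which the evader can keep a fixed positive distance from two pursuers.*

In each dimension $n\geq3$, the worst-case number of pursuers therefore lies between two positive powers of $k$. We do not determine the exponent. Part (b) shows that the three-pursuer bound of [7] cannot be improved for convex obstacles.

To prove Theorem 1.1, we assign one pursuer to follow the evader's projection onto each obstacle. She must first catch that projection exactly, on a convex hypersurface whose singular points may be dense. The following counterpart of the CAT(0) theorem makes this possible.

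**Theorem 1.3.** *Let $X$ be a compact Alexandrov space of finite dimension $m\ge1$ with curvature bounded below. From any starting position, $m+1$ pursuers can capture the evader in a number of turns bounded in terms of $X$.*

### 1.1 Related Work

The guarding of shortest paths goes back to Aigner and Fromme [2]. Bhadauria, Klein, Isler and Suri [8] used it to prove that three pursuers suffice in a polygon with holes. Planar environments that defeat two pursuers appear in [8] and, for continuous time, in Abrahamsen, Holm, Rotenberg and Wulff-Nilsen [1]. Our planar example follows [1, 2] in using the dodecahedron.

In higher dimensions, Alexander, Bishop and Ghrist studied a single pursuer under an upper curvature bound [4], and teams in unbounded convex domains [3]. Our endgame uses Sgall's lion's strategy [17]. We are not aware of earlier bounds on the number of pursuers among arbitrary convex obstacles in dimension three or more.

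Mohar [15] introduced a version of the game on geodesic spaces in which the evader chooses the step lengths. He bounded the number of pursuers on a surface in terms of its genus, as Klein and Suri [14] had done for polyhedral surfaces. Iršič, Mohar and Wesolek treated balls, round spheres and flat tori [12]; they record that exact capture on the round $m$-sphere takes $m+1$ pursuers. In [13] they proved that two pursuers can come arbitrarily close to the evader on a compact hyperbolic manifold. There one pursuer follows the evader while the other makes him turn. Lemma 2.1 uses this idea.

Georgakopoulos [11] constructed metrics on the $3$-sphere that need arbitrarily many pursuers. We borrow his device of shadow pursuers in Proposition 4.3. Our metric must be Euclidean and our obstacles must be disjoint and convex, so every wall that we build has gaps. That convex holes can greatly lengthen shortest paths in the plane is known; see Dumitrescu and Tóth [10].

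### 1.2 Preliminaries

We trace each move of the evader along a shortest path during one unit of time. This gives a $1$-Lipschitz curve $e(t)$. The pursuers see his whole move before replying. They can therefore carry out any continuous-time strategy of speed at most $1$ that depends only on his past.

**Lemma 1.4 (Trailing Lemma).** *A pursuer within distance $\ell$ of the evader at time $t_0$ can stay within distance $\ell$, in such a way that the following also holds. If $\ell\ge2h$ and $d(e(t),e(t+2h))\le 2h-\eta$ for some $t\ge t_0$, then she is within distance $\ell-\eta$ at time $t+2h$.*

*Proof.* She reaches $e(t_0)$ at time $t_0+\ell$ and then follows his path with delay $\ell$. At time $t+2h$ she is within $\ell-2h$ of $e(t)$. ∎

Call a sequence $x_0,\dots,x_N$ *$(h,\eta)$-straight* if $d(x_j,x_{j+1})\le h$ and $d(x_{j-1},x_{j+1})\ge2h-\eta$ for all applicable $j$. If the evader's positions at intervals of time $h$ fail to be $(h,\eta)$-straight, then a pursuer trailing at distance at least $2h$ gains $\eta$.

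We write $\pi_C$ for the nearest-point projection onto a convex body $C\subset\mathbb E^n$. It satisfies the standard inequality
$$|\pi_Cx-\pi_Cy|^2+|(x-\pi_Cx)-(y-\pi_Cy)|^2\le|x-y|^2. \tag{1}$$

An *Alexandrov space* will mean a complete, finite-dimensional geodesic space with curvature at least some $\kappa\in\mathbb R$ in the sense of triangle comparison. A boundary is allowed. We use the following facts; for the first three, see [9, Chapter 10].

- **(A1)** Shortest paths do not branch. If $y$ is a midpoint of $x,z$ and also of $x,z'$, then $z=z'$.
- **(A2)** If two shortest paths issue from one point, the distance between their other ends is at most the third side of the triangle with the same two sides and included angle in the model plane of curvature $\kappa$.
- **(A3)** In an $m$-dimensional space, the space of directions $\Sigma_y$ at a point $y$ is compact, and the directions of shortest paths are dense in it. It is an $(m-1)$-dimensional Alexandrov space of curvature at least $1$. In dimension one, this means a circle of length at most $2\pi$ or a segment of length at most $\pi$. In dimension zero, it means one point or two points at distance $\pi$. In any such space, triangles have perimeter at most $2\pi$, and the Euclidean cone over the space has curvature at least $0$.
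- **(A4)** If $F$ is Lipschitz and concave along shortest paths, then from each point $q$ there is a gradient curve $\beta$, defined for all $t\geq0$. For every point $x$, it satisfies
$$\tfrac12d(\beta(t),x)^2-\tfrac12d(q,x)^2\le\int_0^t\big(F(\beta(s))-F(x)\big)\,ds.$$
See [6, Chapter 16] and [16].
- **(A5)** The boundary of a convex body in $\mathbb E^n$, $n\geq 2$, with its intrinsic metric, is an $(n-1)$-dimensional Alexandrov space of curvature at least $0$ [5].

## 2. Pursuit in an Alexandrov Space

In this section we prove Theorem 1.3. The pursuers first bring $m$ of their number very close to the evader. These escorts then force him along a predictable course, and the last pursuer waits on that course.

**Lemma 2.1.** *In a compact Alexandrov space $X$, for every $\varepsilon>0$, two pursuers can bring one of themselves within distance $\varepsilon$ of the evader in bounded time.*

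*Proof.* Put $h=\varepsilon/2$ and choose $N\geq2$ with $(N-1)h\ge\operatorname{diam}X$. By (A1), an $(h,0)$-straight sequence is determined by its first two points. By compactness, there is an $\eta>0$ such that any two $(h,\eta)$-straight sequences $x_0,\dots,x_N$ with the same first two points end within $\varepsilon$ of each other.

Divide time into phases of duration $Nh$, resetting the clock in each. The first pursuer trails the evader. At time $h$, the second chooses an $(h,\eta)$-straight sequence beginning with $e(0),e(h)$, if there is one, and walks to its last point.

If $e(0),e(h),\dots,e(Nh)$ is $(h,\eta)$-straight, then the second pursuer ends the phase within $\varepsilon$ of the evader. Otherwise the first pursuer gains $\eta$, unless she is already within $\varepsilon$. She can gain $\eta$ at most $\operatorname{diam}X/\eta$ times. ∎

Next we find directions in which to place the escorts. Let $\Sigma$ be an Alexandrov space of curvature at least $1$. We regard points of the cone over $\Sigma$ as vectors, and write $\langle a\xi,b\zeta\rangle=ab\cos d(\xi,\zeta)$. Vectors in this cone cannot be subtracted, but a gradient curve provides a substitute.

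**Lemma 2.2.** *For $q,\xi\in\Sigma$ and $t\ge0$, there is a vector $w$ such that*
$$\langle w,\zeta\rangle\ge\langle q,\zeta\rangle-t\langle\xi,\zeta\rangle\qquad\text{for all }\zeta\in\Sigma .$$

*Proof.* The function $F(x)=-\langle\xi,x\rangle=\lim_{R\to\infty}(d(x,R\xi)-R)$ is a Busemann function on a space of nonnegative curvature. Hence it is Lipschitz and concave. Let $\beta$ be its gradient curve from $q$, and put $w=\beta(t)$. Apply (A4) with $x=R\zeta$, divide by $R$, and let $R\to\infty$. The result is $\langle q,\zeta\rangle-\langle w,\zeta\rangle\le t\langle\xi,\zeta\rangle$. ∎

By a *hemisphere* of $\Sigma$ we mean an open ball of radius $\pi/2$.

**Lemma 2.3.** *Let $\Sigma$ have curvature at least $1$ and dimension $j\ge0$.*

*(a) For $\xi\in\Sigma$ and $0<\alpha<\pi/2$, there are $j+1$ hemispheres, all containing $\xi$, that cover $\{\zeta: d(\xi,\zeta)\le\pi-\alpha\}$.*

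*(b) The space $\Sigma$ is covered by $j+2$ hemispheres.*

*Proof.* Part (a) with $\alpha=\pi/4$ implies (b). Indeed, by the perimeter bound, any two points farther than $3\pi/4$ from $\xi$ are less than $\pi/2$ apart. One more hemisphere covers them all.

We prove (a) by induction on $j$. For $j=0$, take the hemisphere centered at $\xi$. For $j\ge1$, apply (b) to the space of directions of $\Sigma$ at $\xi$. By compactness and density, there are directions $a_0,\dots,a_j$ of shortest paths and a number $\mu>0$ such that $\max_i\cos\angle(a_i,b)\ge\mu$ for every direction $b$ at $\xi$. Let $q_i$ lie at a common small distance $s\in(0,\pi/2)$ from $\xi$ along these paths.

Suppose that a shortest path from $\xi$ to $\zeta$ has length $r$ and direction $b$. By (A2),
$$\langle q_i,\zeta\rangle\ge\cos s\cos r+\sin s\sin r\cos\angle(a_i,b).$$
Choose $0<\lambda<\min(\mu\sin\alpha,\cot s)$. Lemma 2.2 with $t=\cos s-\lambda\sin s$ gives vectors $w_i$, independent of $\zeta$, such that
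$$\langle w_i,\zeta\rangle\ge\sin s\,\big(\lambda\cos r+\sin r\cos\angle(a_i,b)\big),\qquad \langle w_i,\xi\rangle\ge\lambda\sin s>0.$$
We have $\lambda\cos r+\mu\sin r>0$ for $0\le r\le\pi-\alpha$. So the hemispheres centered at the directions of the $w_i$ are as required. ∎

Now let $X$ be as in Theorem 1.3. For each pair $x,y$ with $d(x,y)=1$, fix a shortest path from $y$ to $x$, with direction $\xi\in\Sigma_y$. For $0<\alpha<1/2$, consider the shortest paths from $y$ that have length in $[1-\alpha,1]$ and make an angle at least $\pi-\alpha$ with $\xi$. Let $S_\alpha$ be the closure of the set of their endpoints.

Two such paths make an angle at most $2\alpha$, so (A2) shows that $\operatorname{diam}S_\alpha\to0$ as $\alpha\to0$. These compact sets are nested. Hence either one of them is empty, or they shrink to a single point $y^+$ with $d(y,y^+)=1$. In the latter case we call $y^+$ the *successor* of $(x,y)$. We do not need it to depend continuously on the pair.

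Designate $m$ pursuers as *escorts*. In an *$(x,y,\delta)$-position*, the pursuers are to move, every escort is at distance less than $\delta$ from $x$, and the evader is at distance less than $\delta$ from $y$.

**Lemma 2.4 (Escort Lemma).** *Let $d(x,y)=1$ and $\varepsilon>0$. There is a $\delta>0$ such that, from every $(x,y,\delta)$-position, the escorts have a move after which the evader must either allow immediate capture or create a $(y,y^+,\varepsilon)$-position. If there is no successor, he must allow immediate capture.*

*Proof.* Let $U$ be the open $\varepsilon$-ball about $y^+$, or the empty set if there is no successor. Choose $\alpha$ with $S_\alpha\subset U$. Apply Lemma 2.3(a) to $\Sigma_y$ and perturb the centers slightly. We obtain directions $w_1,\dots,w_m$ of shortest paths and a number $\mu>0$ such that

- $\cos\angle(w_i,\xi)\ge\mu$ for every $i$;
- $\max_i\cos\angle(w_i,\zeta)\ge\mu$ whenever $\angle(\xi,\zeta)\le\pi-\alpha$.

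Let $q_i$ be the point at distance $\eta$ from $y$ in direction $w_i$, where $0<\eta<\min(\alpha,\varepsilon)$. A model triangle with sides $\eta$ and $b\in[1/2,1]$ and included angle $\theta$ has third side $b-\eta\cos\theta+O(\eta^2)$, uniformly in $b$ and $\theta$. Take $\eta$ so small that this is less than $b$ whenever $\cos\theta\ge\mu$. Then (A2) gives $d(q_i,x)<1$ for every $i$.

Moreover, every $z\notin U$ with $d(y,z)\le1$ satisfies $d(q_i,z)<1$ for some $i$. If $d(y,z)<1-\alpha$, this is the triangle inequality. Otherwise, since $z\notin S_\alpha$, a shortest path from $y$ to $z$ makes an angle less than $\pi-\alpha$ with $\xi$, and (A2) applies again.

The nested compact sets
$$\{z\notin U:\ d(y,z)\le1+\delta\ \text{ and }\ d(q_i,z)\ge1\text{ for all }i\}$$
therefore have empty intersection. Choose $\delta>0$ so that this set is empty and $d(x,q_i)+\delta\le1$ for all $i$. From an $(x,y,\delta)$-position, the escorts move to the points $q_i$. The evader's reply then ends in $U$ or within reach of an escort. ∎

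**Proof of Theorem 1.3.** Put $T=\lceil\operatorname{diam}X\rceil$. Given a pair with $d(x,y)=1$, set $y_0=x$ and $y_1=y$, and let $y_{j+1}$ be the successor of $(y_{j-1},y_j)$. Stop at $y_{T+1}$, or earlier if there is no successor.

Apply Lemma 2.4 backward along this finite sequence. This gives $\delta(x,y)>0$ such that, from an $(x,y,\delta(x,y))$-position, the escorts either capture the evader or reach a $(y_T,y_{T+1},1)$-position after $T$ moves. If $y_{T+1}$ exists, the last pursuer spends these $T$ moves walking to it, and she then captures him. So all these positions are won within $T+1$ moves.

Suppose that the escorts are within $\delta$ of the evader and that he moves from $e$ to $e'$. If $d(e,e')\le1-\delta$, he is captured at once. If $\delta$ is small enough, every other move creates one of the winning positions above. Otherwise, take counterexamples with $\delta\to0$, and pass to a subsequence along which $e\to x$ and $e'\to y$. Then $d(x,y)=1$, and the counterexamples are eventually $(x,y,\delta(x,y))$-positions, a contradiction.

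It remains to bring $m$ pursuers within $\delta$ of the evader. Two unassigned pursuers apply Lemma 2.1, and the one who gets close trails him from then on. With $m+1$ pursuers, this can be done $m$ times. ∎

## 3. Guarding Convex Obstacles: Proof of Theorem 1.1

Let $C$ be a convex body with $\partial C\subset\mathcal D$. A pursuer *guards* $C$ if the evader is outside $C$ and she is at $\pi_C(e)$ whenever he is to move.

**Lemma 3.1 (Guarding Lemma).** *A pursuer who guards $C$ can continue to do so until the evader's path meets $C$. She then captures him.*

*Proof.* She follows the projection of his path. This lies on $\partial C$ and, by (1), is no longer than his path. If he meets $C$, she reaches his first point of contact in this way and follows him from there. ∎

The guards keep the evader off the obstacles, but an obstacle could still block the pursuer who goes to capture him. A positive margin removes this difficulty.

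**Lemma 3.2.** *Fix $\tau>0$. One pursuer has a strategy that captures the evader in finite time, provided that his path stays at Euclidean distance at least $\tau$ from every obstacle.*

*Proof.* Under this condition each move of the evader is a straight segment, since a shortest path bends only at an obstacle. Put $h=\tau/4$. The distance in $\mathcal D$ between $e(t)$ and $e(t+2h)$ is then Euclidean.

Choose $N$ with $Nh>\operatorname{diam}\Omega$. In the Euclidean metric, $\Omega$ contains no $(h,0)$-straight sequence $x_0,\dots,x_N$. By compactness, it contains no $(h,\eta)$-straight one for some $\eta>0$. So a trailing pursuer gains $\eta$ in each period of length $Nh$, until she is within $\tau/2$ of the evader.

She now takes her location as the origin and uses lion's strategy. When she is at $p\in[0,e]$ and he moves to $e'$, she goes to the point $p'\in[0,e']$ nearest to $e'$ subject to $|p'-p|\le1$. To see that this is possible, let $B$ be the ball of radius $|p-e|$ about the origin. By (1), the map $x\mapsto x-\pi_Bx$ is $1$-Lipschitz. It sends $e$ to $p$, and it sends $e'$ to a point of $[0,e']$ within $|p-e|$ of $e'$.

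Thus $p'$ exists and $|p'-e'|\le|p-e|\le\tau/2$. The segment $[p,p']$ lies in $\Omega$ and within $\tau/2$ of $[e,e']$, so it misses the obstacles and her move is legal. By Sgall's estimate ([17]; see also [7, Lemma 2.1]), either $p'=e'$ or $|p'|^2\ge|p|^2+1$. Since $\Omega$ is bounded, she captures him. ∎

**Proof of Theorem 1.1(a).** Write $\pi_i=\pi_{K_i}$. The point $\pi_i(e)$ moves at most $1$ per turn in the intrinsic metric of $\partial K_i$. By (A5) and Theorem 1.3, $n$ pursuers moving on $\partial K_i$ can capture this point. One of them then guards $K_i$, and the others are released. With $k+n-1$ pursuers, we can guard every obstacle and still have $n-1\ge1$ pursuers free.

From now on, assume that the evader never meets a guarded body. We show how to obtain a margin. Consider a move of his whose projection to $\partial K_i$ has length exactly $1$. By (1), almost everywhere along this move,
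$$|(\pi_ie)'|^2+|(e-\pi_ie)'|^2\le1,$$
where primes denote time derivatives. Hence $e-\pi_ie$ is constant. As long as he makes only such moves, he remains at a constant positive distance from $K_i$.

Suppose instead that the projection of some move has length $\lambda<1$. The first time this happens, the guard follows the projection and then advances a distance $\tau_i>0$ toward the evader. We choose $\tau_i$ smaller than both $1-\lambda$ and his distance from $K_i$. We also require that the closed $\tau_i$-neighborhood $C_i$ of $K_i$ lie in $\Omega$ and miss the other obstacles. She is now at $\pi_{C_i}(e)$, and she guards $C_i$ from then on.

At most $k$ turns involve such an enlargement. Between these turns, and after the last of them, the pursuers know a positive lower bound on the evader's distance from all obstacles. A free pursuer applies Lemma 3.2, restarting after each enlargement. She eventually captures him. ∎

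**Proof of Theorem 1.1(b).** By Lemma 2.1, two pursuers on $\partial K_i$ can bring one of themselves within $\varepsilon/2$ of $\pi_i(e)$. She then trails this point. Doing this for each obstacle leaves one pursuer free.

Choose $0<\tau<\varepsilon/2$ smaller than the distance between any two obstacles. If the evader ever comes within $\tau$ of $K_i$, then its pursuer is within $\varepsilon$ of him, and she can remain so. Otherwise the free pursuer captures him by Lemma 3.2. ∎

**Proof of Theorem 1.1(c).** Center the ball at the origin and let $R\ge1$ be its radius. The evader stays on its boundary sphere. The projections $q_1,\dots,q_{n-1}$ of the pursuers to this sphere move at most $1$ per turn, and it suffices to evade them. He starts orthogonal to all the $q_i$, at spherical distance $\pi R/2>1$ from each.

At each move he chooses a unit vector $v$ orthogonal to $e,q_1,\dots,q_{n-2}$, with its sign chosen so that $\langle v,q_{n-1}\rangle\le0$. He goes to $e'=\cos(1/R)\,e+R\sin(1/R)\,v$. Since $e\ne q_i$,
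$$\langle e',q_i\rangle\le\cos(1/R)\langle e,q_i\rangle<R^2\cos(1/R).$$
So $e'$ is at spherical distance greater than $1$ from every $q_i$. ∎

## 4. Walls and Tracks: Proof of Theorem 1.2

We will draw a graph in $\mathbb E^n$ and surround it with walls made of small convex obstacles. An approximate copy of the graph's metric would not suffice, because a trailing pursuer accumulates every shortcut, however small. We therefore also place an obstacle at each corner, so that the evader's turns cost him nothing.

### 4.1 Walls

Throughout, $C_n$ denotes a constant depending only on $n$, whose value may change from line to line.

**Lemma 4.1 (Wall Lemma).** *Let $f:\mathbb E^n\to[0,1]$ be smooth, with Hessian norm at most $B\ge1$. Suppose that $\{f<1\}$ lies in a cube of side $L\ge1$, and let $0<\eta<1$. Then $\{0<f<1\}$ contains at most $C_nL^n(B/\eta)^{n+2}$ disjoint convex polytopes such that $f$ varies by at most $\eta$ on every path of length at most $1$ that avoids their interiors.*

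*Proof.* For a number $\ell\in(0,1)$ chosen below, put $\omega=nB\ell^2$ and $\gamma=\ell/(4n+4)$. Consider the levels $t_j=6j\omega$ that lie in $[6\omega,1-6\omega]$. With level $j$ we use the grid of cubes of side $\ell$, shifted by $j\ell/(n+1)$ in every coordinate.

For each cube $Q$ of this grid, let $Q'$ be the concentric open cube of side $\ell-2\gamma$. Let $A_Q$ be the first-order Taylor polynomial of $f$ at its center, so that $|A_Q-f|\le\omega$ on $Q$. The polytopes are the closures of the nonempty sets
$$\{x\in Q':\ |A_Q(x)-t_j|<\omega\}.$$
On each of them, $|f-t_j|\le2\omega$. Hence they lie in $\{0<f<1\}$, and polytopes of different levels are disjoint. Those of one level lie in the interiors of different cubes.

Suppose that $f$ varies by at least $6(n+3)\omega$ on a path of length at most $\gamma/2$. The range of $f$ on this path then contains $[t_j-2\omega,t_j+2\omega]$ for $n+1$ consecutive values of $j$. Each coordinate of the starting point is at distance less than $2\gamma$ from a grid value for at most one of these $j$. So for some such $j$, the whole path lies in a single $Q'$. The function $A_Q$ takes the value $t_j$ on the path, and the path enters a polytope.

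Cut a path of length at most $1$ that avoids the interiors into at most $\lceil2/\gamma\rceil$ pieces of length at most $\gamma/2$. We see that $f$ varies on it by at most $6(n+3)\omega\lceil2/\gamma\rceil\le C_nB\ell$. Take $\ell=\eta/(C_nB)$. There are at most $\ell^{-2}$ levels, each with at most $C_n(L/\ell)^n$ polytopes. ∎

### 4.2 Tracks

A *track* is a finite connected graph $\Gamma\subset\mathbb E^n$, drawn with straight segments that meet only at common endpoints, and satisfying the two conditions below. We call its vertices *nodes*, and those of degree two *bends*.

- **(T1)** Each node $c$ has orthonormal vectors $u_c,\nu_c$ such that every segment leaves $c$ in a direction $\cos\theta\,u_c\pm\sin\theta\,\nu_c$ with $\pi/6\le\theta\le\pi/3$. The sign is the *side* of the segment, and both sides occur.
- **(T2)** Deleting the bends leaves components of intrinsic diameter at most $3/4$.

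A number $\sigma\in(0,1/10]$ is a *clearance* of $\Gamma$ if it is a lower bound for the angle between two segments at a node, for the distance between disjoint segments, and for the distance from a node to a segment not containing it. Given a clearance, put
$$s=\sigma/10,\qquad r=\sigma/100,\qquad\rho=\sigma r/100.$$
At each node, and on each side separately, glue together the initial pieces of length $r$ of the segments on that side. We call each glued piece a *stub*, and we call the resulting metric graph $\Gamma_r$.

At each node $c$, define a disc and an open convex *fin* by
$$D_c=\{x:\ \langle x-c,\nu_c\rangle=0,\ |x-c|\le s\},$$
$$F_c=\{x:\ |\langle x-c,\nu_c\rangle|<(\rho/s)\langle x-c,u_c\rangle,\ |x-c|<s\}.$$
The fin lies within $\rho$ of the disc and misses $\Gamma$. Different fins have disjoint closures. Put $S=\Gamma\cup\bigcup_cD_c$ and
$$W=\{x:\operatorname{dist}(x,S)<3\rho\}\setminus\bigcup_cF_c .$$

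**Lemma 4.2.** *There is a continuous map $\varphi:W\to\Gamma_r$ that extends the quotient map on $\Gamma$ and does not increase the lengths of paths. If a path in $W\setminus S$ from $x$ to $x'$ has length at most $1$, then $d(\varphi(x),\varphi(x'))\le1-r$.*

*Proof.* Cover $W$ by the open sets
$$V_c=\{x:\ |x-c|<r/2\ \text{ or }\ \operatorname{dist}(x,D_c)<3\rho\},$$
$$T_I=\{x:\ \operatorname{dist}(x,I)<3\rho,\ |x-c|>r/4,\ |x-c'|>r/4\},$$
one for each node $c$ and each segment $I=[c,c']$. By the choice of constants, two of these sets meet only when they are $V_c$ and $T_I$ with $c\in I$. In that case they meet only where $|x-c|<r/2$.

On $T_I$, let $\varphi(x)$ be the image in $\Gamma_r$ of the nearest point of $I$. On $V_c$, the sign of $\langle x-c,\nu_c\rangle$ assigns a side to $x$. Put
$$g(x)=\min\Big\{\max_v\langle x-c,v\rangle_+\,,\ (r-|x-c|)_+\Big\},$$
where $v$ ranges over the unit directions of the segments on that side, and $a_+=\max(a,0)$. Let $\varphi(x)$ be the point of the stub on that side at distance $g(x)$ from $c$. Note that $g\le r/2$.

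The function $g$ is $1$-Lipschitz on each side. On the hyperplane of $D_c$, the formulas for both sides vanish outside the fin. Hence $\varphi$ is continuous and does not increase lengths on $V_c\cap W$.

For $x\in V_c\cap T_I$, the vector $x-c$ makes an angle at most $\arcsin(12\rho/r)<\sigma/2$ with the direction $v$ of $I$. Also $|x-c|<r/2$. Therefore $g(x)=\langle x-c,v\rangle$, and the two definitions agree. This proves the first assertion.

For the second, we may assume that $d(\varphi(x),\varphi(x'))>3/4+2r$. The image of the path contains an arc from $\varphi(x)$ to $\varphi(x')$. By (T2), this arc passes through a bend $c$ and through both points at distance $r$ from $c$. Preimages of these two points lie in the two tubes at $c$. They are within $2r$ of $c$, and on opposite sides of the hyperplane of $D_c$.

The path avoids $D_c$, so it travels at least $2(s-2r)=16r$ between these preimages. Their images are only $2r$ apart. Thus $d(\varphi(x),\varphi(x'))\le1-14r$. ∎

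In the *track game*, the evader moves in $\Gamma$ and the pursuers move in $\Gamma_r$. Their distances to him are measured in $\Gamma_r$.

**Proposition 4.3.** *Suppose that the evader can keep distance at least $r$ from $N$ pursuers in the track game. Then there is a domain with convex obstacles in $\mathbb E^n$ in which he can keep distance at least $\rho$ from $N$ pursuers. If $\Gamma$ has $M$ nodes, has intrinsic diameter $\Delta$, and lies in a cube of side $L\ge1$, then the number of obstacles is at most*
$$M+C_nL^n\big((\Delta+1)\sigma^{-5}\big)^{n+2}.$$

*Proof.* By mollification, there is a smooth $f:\mathbb E^n\to[0,1]$ that is $0$ within distance $2\rho$ of $S$, is $1$ at distance at least $3\rho$ from $S$, and has Hessian norm at most $C_n\rho^{-2}$. Apply Lemma 4.1 with $\eta=r/(\Delta+2r)$.

The obstacles are the resulting polytopes and the closures of the fins, and $\Omega$ is a large cube. The obstacles are disjoint because $f=0$ on the closed fins, and their number is as stated. The domain contains $\Gamma$, and $\varphi$ is defined at each of its points where $f<1$.

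Give each pursuer $p$ a *shadow* $\hat p\in\Gamma_r$. It starts at $\varphi(p)$ if $f(p)<1$, and anywhere otherwise. When she moves to a point $p'$ with $f(p')<1$, her shadow moves as far toward $\varphi(p')$ as one move allows. Otherwise it stays where it is. We claim that
$$d(\hat p,\varphi(p))\le\frac r\eta\,(f(p)-\eta)_+\qquad\text{whenever }f(p)<1. \tag{2}$$

Consider a move from $p$ to $p'$. If $f(p')\ge1-\eta$, the new right side of (2) is at least $\Delta$, and there is nothing to prove. Otherwise, by Lemma 4.1, the whole move lies in $\{f<1\}$. There are two cases.

- If $f(p)\le\eta$, then $\hat p=\varphi(p)$. The shadow reaches $\varphi(p')$ by the first part of Lemma 4.2.
- If $f(p)>\eta$, then $f>0$ along the move, so the move avoids $S$. By the second part of Lemma 4.2, the left side of (2) either decreases by at least $r$ or becomes zero. The right side decreases by at most $r$.

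This proves (2). The evader now plays his track strategy against the shadows. If a pursuer were at distance less than $\rho$ from him, then $f$ would vanish along a shortest path between them. Her shadow would be at $\varphi(p)$ by (2). It would then be within $\rho<r$ of him in $\Gamma_r$, which his strategy prevents. ∎

Both of our examples use the following criterion.

**Lemma 4.4.** *Let $G$ be a simple directed graph whose out-degrees all exceed $N$. Suppose that we have nonempty sets $X_v\subset\Gamma$ and pairwise disjoint closed sets $I_v\subset\Gamma_r$, indexed by the vertices of $G$, such that*

*(i) $I_v$ contains the $r$-neighborhood of the image of $X_v$;*

*(ii) for each arc $v\to w$, every point of $X_v$ is within distance $1$ in $\Gamma$ of a point of $X_w$;*

*(iii) a point outside $I_v$ is within distance $1$ of $I_w$ for at most one out-neighbor $w$ of $v$.*

*Then the evader can keep distance at least $r$ from $N$ pursuers in the track game.*

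*Proof.* If $I_v$ contains no pursuer, then (iii) gives an out-neighbor $w$ such that no pursuer can enter $I_w$ on her next move. Initially some $I_v$ contains no pursuer, since $G$ has more than $N$ vertices. The evader starts in the corresponding $X_w$. He then repeats this choice forever, using (ii). ∎

### 4.3 The Two Constructions

**Proof of Theorem 1.2(a).** Let $q\ge4$ be a power of $2$. The incidence graph of the points and the nonvertical lines of the affine plane over $\mathbb F_q$ is bipartite and $q$-regular. It has $2q^2$ vertices, $q^3$ edges, diameter at most $4$, and no cycle of length less than $6$. Orient it along an Euler tour. This gives a directed graph $G$ with all out-degrees equal to $q/2$.

We draw $G$ in $\mathbb E^3\subset\mathbb E^n$. Space the vertices of one class evenly along the vertical axis at heights in $[0,1/8]$, and those of the other class at heights in $[3/8,1/2]$. Give each arc its own half-plane bounded by the axis. The azimuths of these half-planes are evenly spaced in $[\pi/6,\pi/3]$ for upward arcs, and in $[-\pi/3,-\pi/6]$ for downward arcs.

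Within its half-plane, an arc runs horizontally away from the axis, then vertically, and then horizontally back, with total length $1$. Its horizontal segments have length between $1/4$ and $3/8$. The result is a track $\Gamma$ with $\Delta\le5$ and clearance $\sigma=cq^{-3}$, for an absolute constant $c>0$. At each vertex of $G$, the outgoing arcs form one side and the incoming arcs form the other.

Let $y_v\in\Gamma_r$ be the far end of the outgoing stub at $v$. Take $X_v=\{v\}$, and let $I_v$ be the closed ball of radius $2r$ about $y_v$. Conditions (i) and (ii) are immediate.

For (iii), note that every cycle in $\Gamma_r$ has length at least $6(1-2r)>5$. The ball of radius $2+2r$ about $y_v$ is therefore a tree. For distinct out-neighbors $w,w'$, the points $y_w$ and $y_{w'}$ lie in different branches of this tree, at distance $1$ from $y_v$. Suppose that $x$ is within $1$ of both $I_w$ and $I_{w'}$. Its shortest paths to $y_w$ and $y_{w'}$ have length at most $1+2r$, so they lie in the tree. One of them passes through $y_v$. Hence $d(x,y_v)\le2r$, which proves (iii).

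By Lemma 4.4 and Proposition 4.3, the evader keeps distance $\rho$ from $q/2-1$ pursuers in a domain with at most $C_nq^{15(n+2)}$ obstacles. Given $k$, take the largest $q$ for which this number is at most $k$. The finitely many $k$ that admit no such $q$ are covered by decreasing $c_n$. ∎

**Proof of Theorem 1.2(b).** Let $G$ be the dodecahedral graph, with each edge directed both ways. The underlying graph is cubic and has girth $5$. Replace each vertex by a triangle, forming the truncated dodecahedron. We call the triangle edges *short* and the other edges *long*.

Draw this graph in the plane so that (T1) holds at each vertex, with the long edge on one side and the two short edges on the other. Continue the edges as fine staircases, each with at least one bend, and with all angles between $\pi/3$ and $2\pi/3$. We can lengthen any edge by any amount by inserting a rectangular meander in a small disc. After doing so and rescaling, we may assume that the short edges have length $a=1/100$, that the long edges have length $1-a$, and that every segment has length at most $a$. This is a track $\Gamma$. Fix any clearance for it.

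Let $Z_v$ be the cycle of $\Gamma_r$ that comes from the triangle at $v$. Its three sides have length $a-2r$, and adjacent cycles are joined by paths of length $1-a+2r$. Let $X_v$ consist of the three corners of the triangle in $\Gamma$, and let $I_v$ be the closed $2r$-neighborhood of $Z_v$. Conditions (i) and (ii) hold.

For (iii), suppose that $x\notin I_v$ is within $1$ of both $I_w$ and $I_{w'}$, where $w\ne w'$ are neighbors of $v$. Since the girth is $5$, a path from $I_w$ to $I_{w'}$ that avoids $Z_v$ has length at least $3(1-a)>2$. So one of the two paths from $x$ meets $Z_v$.

The distance from $Z_v$ to each of $I_w,I_{w'}$ is $1-a$. Therefore $x$ lies on one of the three paths leaving $Z_v$, at a distance $t\in(2r,a]$ from it. We may assume that this path does not lead to $Z_w$. Then
$$d(x,I_w)=t+(a-2r)+(1-a)>1,$$
a contradiction.

Lemma 4.4 and Proposition 4.3 now apply with $N=2$. The obstacles are convex polygons and circular sectors, so the boundary is piecewise analytic. ∎

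## 5. Conclusion

Let $P(n,k)$ be the largest number of pursuers needed for capture in a domain in $\mathbb E^n$ with at most $k$ convex obstacles. We have shown that $P(n,1)=n$ for $n\geq2$, and that
$$\max\{n,\ c_nk^{1/(15n+30)}\}\ \le\ P(n,k)\ \le\ k+n-1\qquad(n\ge3,\ k\ge1).$$
We made no attempt to optimize the exponent on the left, and the true order of $P(3,k)$ remains open.

The Wall Lemma gives no control on how thin the obstacles are. It therefore leaves open whether a bounded number of pursuers suffices among disjoint round balls in $\mathbb E^3$. Finally, our upper bounds use compactness and give no explicit capture time. It would be useful to know how many pursuers are needed for capture in time polynomial in $k$ and the diameter.
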